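# WEAK SHARP MINIMA OF CONVEX COMPOSITE FUNCTIONS WITH UNBOUNDED MULTIPLIERS AND AN APPLICATION IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamann's sufficient condition for weak sharp minima of a convex composite function requires uniformly bounded multipliers on the solution set. We show that they may be unbounded. For a closed convex solution set in a Banach space, it suffices that their norm at distance $t$ from the reference point is $o(1/\omega(\gamma(t)+t\omega(t)))$. Here $\omega$ measures the smoothness of the inner map and $\gamma$ the deviation of the tangent cone from the set. Incomplete spaces are covered under an approximate projection condition. In Hilbert spaces, this order is optimal for every $\omega$ and at every nonisolated boundary point of every closed convex set. We also describe exceptional sets on which no multipliers are needed, and give an application to constrained vector optimization.

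**Keywords.** Convex composite function; Removable set; Unbounded multipliers; Vector optimization; Weak sharp minimum.

## 1. INTRODUCTION

Let $C$ be a closed subset of a real normed space $X$, let $x\in C\subseteq A\subseteq X$, and let $h:X\to\mathbb R\cup\{+\infty\}$ be finite and constant on $C$. Writing $\mathbf d(\cdot,S)$ for the distance to a set $S$, put

$$\mu:=\liminf_{v\to x,\ v\in A\setminus C}\frac{h(v)-h(x)}{\mathbf d(v,C)}\qquad(\inf\emptyset:=+\infty).\tag{1.1}$$

The inequality $\mu>0$ says that, near $x$, the set $C$ consists of weak sharp minima of $h$ on $A$ in the sense of Burke and Ferris [1]. Every positive number below $\mu$ is then a modulus.

For $h=g\circ f$ with convex $g$ and smooth $f$, Hamann [2, Theorem 2.2] deduced $\mu>0$ from a first-order inequality at the points $y\in C$. He does not assume that $g$ is continuous, but the multipliers $y^*\in\partial g(f(y))$ must be taken from one bounded set. To see what is at stake, let $k\in\{1,2\}$ and define

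$$f_k(p_1,p_2):=\big(p_2-p_1^2,\,-p_2-p_1^2,\,p_2(p_1^k-p_2)\big),\qquad g(q):=\begin{cases}\max\{0,q_1,q_2\},&q_3=0,\\+\infty,&q_3\ne0.\end{cases}$$

Take $A=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $x=0$. For both maps, the first-order inequality ((2.2) below, with $a=1$) holds at every point of $C$. Multipliers of norm one suffice at the origin, whereas norm $|t|^{-k}$ is needed at $(t,0)$, $t\neq0$.

For $k=2$, the function $h$ vanishes on the parabola $p_2=p_1^2$, so the bound cannot simply be omitted. For $k=1$, we have $\mu=1$. The latter case cannot be reduced to bounded multipliers by penalization: every minorant $\tilde g$ of $g$ that is Lipschitz near $0$ satisfies $\tilde g(f_1(t,t^2))\le O(|t|^3)$. It is therefore natural to ask how fast the multipliers may grow.

Conditions at points of $C$ are classical for convex functions [1, 3]. Zheng and Ng [4] studied convex composite problems by means of strong KKT conditions. Wei, Théra and Yao characterized error bounds for $g\circ f$ when $f$ is metrically regular [5] or has a surjective derivative [6, Theorem 3.4]. Their general criterion [5, Theorem 4.1(ii)] requires the Shapiro contact property of the epigraph of $h$. These assumptions of [5, 6] fail above, since $f_1'(0)$ has rank one and $\operatorname{dom}h$ is a pair of crossing lines. Slope criteria such as those of [7] are of another kind, as they use points outside $C$. We know of no earlier result that determines the admissible growth of the multipliers.

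Our main result, Theorem 2.4, contains Hamann's theorem and replaces his constant bound by a growth condition. For Lipschitz derivatives and a polyhedral set $C$ in a Banach space, it admits multipliers of norm $o(\|y-x\|^{-2})$, which explains the example. Theorem 2.3 dispenses with multipliers on suitable subsets of a convex set $C$. Theorem 2.5 treats irregular bounds for Lipschitz derivatives and smooth sets $C$. Theorem 2.6 proves optimality in Hilbert spaces: of the growth condition in general, of the exceptional sets for Hölder derivatives, and of the irregular bounds for affine $C$. Section 3 contains the application.

The basic estimate (2.3) is the one used in [2]. The proof of Theorem 2.2 treats a thin horn around $C$ separately from its complement, an idea familiar from Kuo's work on jets [8]. Constraints that degenerate at a controlled rate also occur in the theory of 2-regularity [9]. Transparency, defined below, is modelled on porosity, whose connection with the Assouad dimension is known [10].

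From now on, $Y$ is a real normed space, $g:Y\to\mathbb R\cup\{+\infty\}$ is convex, $f:X\to Y$ and $h=g\circ f$. The set $C$ is closed, and convex only where stated. We write $B(x,r)$ for open balls, $B_X$, $B_{X^*}$, $B_{Y^*}$ for closed unit balls, and $\sigma_M$ for the support function of $M$, with $\sigma_\emptyset=-\infty$. With the contingent cone $T(C,y)$, set

$$\rho(y,v):=\mathbf d(v-y,T(C,y))\qquad(y\in C,\ v\in X).$$

If $C$ is convex, with normal cone $N(C,y)$, then $\rho(y,\cdot)$ is convex and

$$0\le\rho(y,v)=\sigma_{B_{X^*}\cap N(C,y)}(v-y)\le\mathbf d(v,C).\tag{1.2}$$

We fix a *gauge* $\omega$, that is, a continuous, concave, nondecreasing function on $[0,\infty[$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Put $\Omega(t):=t\omega(t)$. Concavity gives

$$\omega(\lambda t)\le\lambda\omega(t)\quad(\lambda\ge1),\qquad \Omega(t)-\Omega(s)\le2\omega(t)(t-s)\quad(0\le s\le t).\tag{1.3}$$

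## 2. CONDITIONS FOR WEAK SHARP MINIMA WITH UNBOUNDED MULTIPLIERS

In our notation, the result to be improved [2, Theorem 2.2] reads as follows. Uniform differentiability on a set means that $f$ is Gâteaux-differentiable there and $\|f(p)-f(q)-f'(q)(p-q)\|=o(\|p-q\|)$ uniformly for $p,q$ in the set.

**Theorem 2.1** (Hamann). *Let $C$ be convex, $h$ finite and constant on $C$, $f$ uniformly differentiable on $B(x,r)$, and $a,b,c>0$. Suppose that*

$$\sigma_{bB_{Y^*}\cap\partial g(f(y))}(f'(y)(w-y))\ge a\rho(y,w)\quad\text{for all }w\in A,\ y\in C\cap B(x,r),$$

*and that for all $\varepsilon>0$ and $v\in A\setminus C$ some $y\in C$ satisfies $\rho(y,v)\ge c\|v-y\|-\varepsilon$. Then $h(v)\ge h(x)+\frac{ac}2\mathbf d(v,C)$ for all $v\in A$ near $x$.*

We let $b$ depend on the point.

**Definition.** Let $a>0$, $D\subseteq C$ and $b:D\to[1,\infty[$. Condition **(H)** holds *with the bound $b$* if $h$ is finite and constant on $C$ and there are $r,L>0$ with the following property. At every $y\in D\cap B(x,r)$ the map $f$ is Gâteaux-differentiable, and for all $w\in A\cap B(x,r)$,

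$$\|f(w)-f(y)-f'(y)(w-y)\|\le L\,\Omega(\|w-y\|),\tag{2.1}$$

$$\sigma_{b(y)B_{Y^*}\cap\partial g(f(y))}(f'(y)(w-y))\ge a\rho(y,w).\tag{2.2}$$

Let $c\in\,]0,1]$. Condition **(P)** holds *on $S\subseteq X$* if for all $\theta\in\,]0,c[$ and $v\in S\setminus C$ there is $y\in C$ with

$$\theta\|v-y\|\le\min\{\mathbf d(v,C),\rho(y,v)\}.$$

**Remark 2.1.** If $X$ is a Banach space, then (P) holds on $X$ with $c=1$ for every nonempty closed set $C$. See [5, Lemma 2.1], where this is attributed to Shen, Yao and Zheng.

**Remark 2.2.** The assumptions of Theorem 2.1 imply (P) on $A$: take $\varepsilon=(c-\theta)\mathbf d(v,C)$ and use (1.2). Here $c\le1$ unless $A=C$.

They also imply (H) with a constant bound and a suitable gauge. Indeed, for $j\ge0$ choose $\delta_j\in\,]0,1]$ such that the Taylor remainder is at most $2^{-j}\|p-q\|$ when $\|p-q\|<\delta_j$. Then $\omega(t):=\inf_j(2^{-j}+t/\delta_j)$ is a gauge, and (2.1) holds with $L=1$ once $r\le\delta_0/2$.

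Two estimates will be used repeatedly. First, assume (H). Since $h(v)-h(x)=h(v)-h(y)\ge y^*(f(v)-f(y))$ for $y^*\in\partial g(f(y))$, conditions (2.1) and (2.2) give

$$h(v)-h(x)\ge a\rho(y,v)-Lb(y)\Omega(\|v-y\|)\tag{2.3}$$

for all $v\in A\cap B(x,r)$ and $y\in D\cap B(x,r)$.

Second, let $e\in C$ and let $\gamma$ be a nondecreasing function with

$$\mathbf d(e+u,C)\le\gamma(\|u\|)\quad\text{for all }u\in T(C,e).\tag{2.4}$$

Then

$$\rho(e,v)\ge\mathbf d(v,C)-\gamma\big(\|v-e\|+\mathbf d(v,C)\big)\quad\text{for all }v\in X.\tag{2.5}$$

Indeed, if $u\in T(C,e)$ and $\|v-e-u\|<\mathbf d(v,C)$, then $\|u\|\le\|v-e\|+\mathbf d(v,C)$ and $\mathbf d(v,C)\le\|v-e-u\|+\gamma(\|u\|)$.

Our first result lets the multipliers blow up near a set $E$ on which they are bounded. It does not require $C$ to be convex.

**Theorem 2.2.** *Let $x\in E\subseteq C$. Let $\gamma:[0,\infty[\,\to[0,\infty[$ be convex with $\gamma(0)=0$ and $\gamma(t)=o(t)$ as $t\downarrow0$, and let (2.4) hold for all $e\in E$. Put $\psi:=\gamma+\Omega$. Assume (P) on $A$, and (H) with a bound $b:C\to[1,\infty[$ which is bounded on $E$ and satisfies*

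$$b(y)\,\omega\big(\psi(\mathbf d(y,E))\big)\to0\quad\text{as }y\to x,\ y\in C.$$

*Then $\mu\ge ac$.*

*Proof.* We may assume that $\mu<+\infty$. Take $v_n\to x$ in $A\setminus C$ along which the quotient in (1.1) tends to $\mu$, and put $d_n:=\mathbf d(v_n,C)$. Fix $\theta\in\,]0,c[$. By (P), there are $y_n\in C$ with

$$\|v_n-y_n\|\le d_n/\theta,\qquad\rho(y_n,v_n)\ge\theta d_n.$$

Then $y_n\to x$ and $t_n:=\mathbf d(y_n,E)\to0$. After passing to a subsequence, one of two cases occurs.

*Case 1: $d_n\le M\psi(t_n)$ for some $M\ge1$ and all $n$.* By (1.3),

$$b(y_n)\Omega(\|v_n-y_n\|)\le\frac{M}{\theta^2}\,d_n\,b(y_n)\,\omega(\psi(t_n))=o(d_n).$$

Hence (2.3), applied at $y_n$, yields $\mu\ge a\theta$.

*Case 2: $\psi(t_n)=o(d_n)$.* Choose $e_n\in E$ with $\|y_n-e_n\|\le t_n+d_n$, and put $s_n:=t_n+(2+1/\theta)d_n$. Then $\|v_n-e_n\|+d_n\le s_n\to0$. The convexity of $\gamma$ and (1.3) give

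$$\psi(s_n)\le\psi(t_n)+(s_n-t_n)\Big(\frac{\gamma(2s_n)}{s_n}+2\omega(s_n)\Big)=o(d_n).$$

Applying (2.3) and (2.5) at $e_n$, we obtain for large $n$

$$h(v_n)-h(x)\ge ad_n-a\gamma(s_n)-Lb(e_n)\Omega(s_n)=ad_n-o(d_n).$$

Thus $\mu\ge a\theta$ in both cases, and it remains to let $\theta\uparrow c$. $\square$

In infinite dimensions, $\gamma(t)=o(t)$ may be unattainable even for convex $C$ and $E=\{x\}$. We therefore need a second argument, which bypasses $E$ altogether.

**Definition.** Let $x\in E\subseteq C$ and $\eta\in\,]0,1]$. The set $E$ is *transparent at $x$* (with constant $\eta$) if for every $v\in X\setminus C$ sufficiently close to $x$ there is $q\in C$ such that

$$\mathbf d(u,E)\ge\eta\|v-q\|\quad\text{for all }u\text{ in the segment }[q,v].$$

**Theorem 2.3.** *Let $C$ be convex, and let $E$ be closed and transparent at $x$ with constant $\eta$. Assume (P) on $\operatorname{conv}A$, and (H) with a bound $b:C\setminus E\to[1,\infty[$ such that*

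$$b(y)\,\omega(\mathbf d(y,E))\to0\quad\text{as }y\to x,\ y\in C\setminus E.\tag{2.6}$$

*Then $\mu\ge ac^2\eta/2$.*

Neither multipliers nor derivatives are required at the points of $E$, including $x$ itself.

*Proof.* Fix $\theta\in\,]0,c[$. Let $v\in A\setminus C$ be close to $x$, take $q$ as in the definition, and put $d:=\mathbf d(v,C)$ and $\ell:=\|v-q\|\ge d$. By continuity, there is $u\in[q,v]\subseteq\operatorname{conv}A$ with

$$\mathbf d(u,C)=\min\{d,\theta\eta\ell/2\}\ge\theta\eta d/2.$$

We choose $u=v$ if the minimum equals $d$. Let $y\in C$ be the point that (P) assigns to $u$. Then $\|u-y\|\le\eta\ell/2$, so

$$\mathbf d(y,E)\ge\eta\ell/2\ge\eta d/2.$$

In particular, $y\notin E$. The convex function $\rho(y,\cdot)$ is nonnegative and vanishes at $q$. Therefore

$$\rho(y,v)\ge\rho(y,u)\ge\theta\,\mathbf d(u,C)\ge\theta^2\eta d/2.$$

If $u=v$, then $\|v-y\|\le d/\theta$. Otherwise $\ell<2d/(\theta\eta)$ and $\|v-y\|\le3\ell/2$. In either case, $\|v-y\|\le Md$ with $M:=3/(\theta\eta)$. Hence $y\to x$ as $v\to x$, and (1.3) and (2.6) give

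$$b(y)\Omega(\|v-y\|)\le\frac{2M^2}{\eta}\,d\,b(y)\,\omega(\mathbf d(y,E))=o(d).$$

Now (2.3) yields $\mu\ge a\theta^2\eta/2$. Let $\theta\uparrow c$. $\square$

To verify transparency, we use covering numbers. Let $n(S,t)$ be the least number of closed balls of radius $t$ that cover $S$. The Assouad dimension of $S$ is the infimum of all $s\ge0$ such that $n(S\cap B(z,R),\delta R)=O(\delta^{-s})$ as $\delta\downarrow0$, uniformly in $z$ and $R$.

**Proposition 2.1.** *Let $C$ be convex, $x\in E\subseteq C$, $C_1:=C\cap(x+B_X)$, and let $J$ be a bounded linear operator from $X$ into a normed space. Then $E$ is transparent at $x$ in each of the following cases:*

*(i) $J(E)$ has finite Assouad dimension $s$, and $\dim J(C)>s+1$;*

*(ii) $J(E)$ is totally bounded, and $J(C_1)$ is not.*

*Proof.* We may assume that $\|J\|\le1$. Let $\delta\in\,]0,\frac12[$, $v\in B(x,\frac13)\setminus C$ and $d:=\mathbf d(v,C)$. Choose $z\in C$ with $\|v-z\|\le2d$; then $z\in C_1$. For $p\in C_1$, the point $q_p:=z+d(p-z)$ lies in $C$, and $\|q_p-v\|\le4d$.

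Suppose that for every $p\in C_1$ there are $u_p\in[q_p,v]$ and $e_p\in E$ with $\|u_p-e_p\|<\delta d$. Then $\|u_p-v\|\ge d/2$, so

$$q_p-v=\lambda_p(u_p-v)\quad\text{with }\lambda_p\in[1,8].$$

Moreover, $Je_p\in S:=J(E)\cap B(Jv,5d)$. Cover $S$ by $n(S,\delta d)$ balls of radius $\delta d$. For each $p$, one of the centers $\zeta$ satisfies $\|Ju_p-\zeta\|\le2\delta d$. Also, one of the at most $8/\delta$ numbers $\lambda\in\{1,1+\delta,1+2\delta,\dots\}\cap[1,8]$ satisfies $|\lambda_p-\lambda|\le\delta$. Consequently,

$$\|J(q_p-v)-\lambda(\zeta-Jv)\|\le4\delta d+16\delta d=20\delta d.$$

Since $J(q_p-v)-dJp$ does not depend on $p$, it follows that

$$n(J(C_1),20\delta)\le\frac8\delta\,n(S,\delta d).\tag{2.7}$$

In case (ii), the right side is finite, whereas the left side is infinite for small $\delta$. In case (i), choose an integer $k\le\dim J(C)$ and a number $s'$ with $s<s'<k-1$. The convex set $J(C_1)$ has the same affine hull as $J(C)$, so it contains a $k$-dimensional simplex. Thus the left side of (2.7) is at least a positive multiple of $\delta^{-k}$, whereas the right side is $O(\delta^{-1-s'})$ uniformly in $v$.

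In both cases, (2.7) fails for some $\delta$ independent of $v$. For this $\delta$, some segment $[q_p,v]$ keeps distance at least $\delta d\ge\frac\delta4\|v-q_p\|$ from $E$. $\square$

In particular, $\{x\}$ is transparent whenever $\dim C\ge2$. If $C_1$ is not totally bounded, every compact subset of $C$ containing $x$ is transparent. We can now prove the main result.

**Theorem 2.4.** *Let $C$ be convex, and put*

$$\gamma(t):=\sup\{\mathbf d(x+tu,C)\mid u\in T(C,x)\cap B_X\},\qquad\psi(t):=\gamma(t)+t\omega(t).$$

*Assume (P) on $A$, and (H) with a bound $b:C\to[1,\infty[$ such that*

$$b(y)\,\omega\big(\psi(\|y-x\|)\big)\to0\quad\text{as }y\to x,\ y\in C.\tag{2.8}$$

*(a) If $b$ is bounded or $\gamma(t)=o(t)$, then $\mu\ge ac$. The relation $\gamma(t)=o(t)$ holds whenever $\dim C<\infty$.*

*(b) If (P) holds on $\operatorname{conv}A$, in particular if $A$ is convex or $X$ is complete, then $\mu>0$.*

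*Proof.* As a supremum of convex 1-Lipschitz functions, $\gamma$ is convex and 1-Lipschitz, and $0\le\gamma(t)\le t$. It satisfies (2.4) for $e=x$.

(a) Let $b$ be bounded, $\theta\in\,]0,c[$, and let $v\in A\setminus C$ be close to $x$, with $d:=\mathbf d(v,C)$. Then (P) and (2.3) give $h(v)-h(x)\ge a\theta d-L(\sup b)\Omega(d/\theta)$. Hence $\mu\ge ac$. If $\gamma(t)=o(t)$, apply Theorem 2.2 with $E=\{x\}$.

The 1-Lipschitz functions $u\mapsto\mathbf d(x+tu,C)/t$ tend to zero pointwise on $T(C,x)\cap B_X$ as $t\downarrow0$. If $\dim C<\infty$, this set is compact, so the convergence is uniform and $\gamma(t)=o(t)$.

(b) By (a), we may assume that $\gamma(t)$ is not $o(t)$. Then $\dim C=\infty$, so $\{x\}$ is transparent by Proposition 2.1(i) with $J$ the identity. Since $\gamma(t)/t$ is nondecreasing, there is $\kappa\in\,]0,1]$ with $\psi(t)\ge\kappa t$ for all $t$. By (1.3), $\omega(t)\le\omega(\psi(t))/\kappa$. Thus (2.8) implies (2.6) for $E=\{x\}$, and Theorem 2.3 applies. $\square$

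**Remark 2.3.** By Remark 2.2, part (a) contains Theorem 2.1. For $\omega(t)=t$, which covers Lipschitz derivatives, (2.8) becomes $b(y)=o(\|y-x\|^{-m})$ in the following examples:

- $m=2$ if $C$ is polyhedral or a ball in a Hilbert space;
- $m=q$ if $C\subseteq\mathbb R^2$ is the epigraph of $|\cdot|^q$, $1<q<2$, and $x=0$;
- $m=1$ if $C$ is the positive cone of $\ell_2$ and all coordinates of $x$ are positive.

For smooth sets $C$, the bound need not be controlled by the distance to any fixed set. For $b:C\to[1,\infty[$, put

$$\Delta(y):=\inf\{b(y)b(z)\|y-z\|^2\mid z\in C,\ b(z)\le b(y)/2\}.$$

**Theorem 2.5.** *Let $\omega(t)=t$. Suppose that, for some $\kappa\ge0$, (2.4) holds with $\gamma(t)=\kappa t^2$ for all $e\in C$ near $x$, as it does for closed affine subspaces. Assume (H) with a bound $b:C\to[1,\infty[$ such that*

$$\Delta(y_n)\to0\quad\text{whenever }y_n\in C,\ y_n\to x,\ b(y_n)\to\infty.\tag{2.9}$$

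*Then $\mu\ge a$. If $C$ is an affine subspace of finite dimension $k\ge1$, then (2.9) holds whenever $b^k$ is Lebesgue integrable near $x$.*

*Proof.* After decreasing $r$, estimates (2.3) and (2.5) give, for $y\in C$ and $v\in A$ in $B(x,r)$,

$$h(v)-h(x)\ge a\,\mathbf d(v,C)-(L+4a\kappa)\,b(y)\|v-y\|^2.\tag{2.10}$$

Fix $\varepsilon\in\,]0,1[$. By (2.9), there is $s\in\,]0,r[$ such that $\Delta(y)<\varepsilon^2$ for all $y\in C\cap B(x,s)$ with $b(y)>1/s$. Let $v\in A\setminus C$ be so close to $x$ that $d:=\mathbf d(v,C)$ satisfies $d<\varepsilon s$ and $\|v-x\|+2d+2\sqrt d<s$.

Choose $y_0\in C$ with $\|v-y_0\|\le2d$, and write $b_j:=b(y_j)$. As long as $y_j\in B(x,s)$ and $b_j>\varepsilon/d$, we can choose $y_{j+1}\in C$ with

$$b_{j+1}\le b_j/2,\qquad b_jb_{j+1}\|y_j-y_{j+1}\|^2\le\varepsilon^2.$$

If $y_n$ has been constructed and $n\ge1$, then $b_{n-1}>\varepsilon/d$, and so

$$\|y_0-y_n\|\le\sum_{j=0}^{n-1}\frac{2^{-(n-1-j)}\varepsilon}{\sqrt{b_{n-1}b_n}}\le2\sqrt{\varepsilon d/b_n}\le2\sqrt d.$$

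Hence the points never leave $B(x,s)$. Since $b\ge1$, the process stops at some $n\ge0$ with $b_n\le\varepsilon/d$. Then

$$b_n\|v-y_n\|^2\le2b_n\big(4d^2+4\varepsilon d/b_n\big)\le16\varepsilon d.$$

By (2.10), $\mu\ge a-16(L+4a\kappa)\varepsilon$. Thus $\mu\ge a$.

For the last assertion, suppose that $y_n\to x$, $\beta_n:=b(y_n)\to\infty$ and $\Delta(y_n)\ge\varepsilon^2>0$. Then $b>\beta_n/2$ on $C\cap B(y_n,\varepsilon/\beta_n)$. The integrals of $b^k$ over these sets are bounded away from zero, while their measures tend to zero. This contradicts integrability. $\square$

We turn to the necessity of our assumptions. All counterexamples come from one construction.

**Proposition 2.2.** *Let $X=A$ be a Hilbert space, $C$ convex, $D\subseteq C$, $b:D\to[1,\infty[$ and $D_1:=D\cap B(x,1)$. Suppose that there are $M\ge1$ and $v_n\to x$, $v_n\notin C$, with*

$$\rho(y,v_n)\le Mb(y)\Omega(\|v_n-y\|)\quad\text{for all }n\text{ and all }y\in D_1.\tag{2.11}$$

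*Then there are a Banach space $Y$, a lower semicontinuous convex $g$ and a Fréchet-differentiable $f$ such that (2.1) holds for all $y,w\in B(x,1)$, (H) holds with $a=1$ and the bound $b$, and $x$ is not a local minimum of $h$.*

*Proof.* Put $\Phi(p):=\int_0^{\|p\|}\omega(t)\,dt$. By concavity, $\Phi(p)\ge\frac12\Omega(\|p\|)$. We have $\nabla\Phi(0)=0$ and $\nabla\Phi(p)=\omega(\|p\|)p/\|p\|$ for $p\ne0$. If $\|q\|\le\|p\|$ and $t:=\|p-q\|>0$, then $\|p\|\ge t/2$, and subadditivity of $\omega$ and (1.3) give

$$\|\nabla\Phi(p)-\nabla\Phi(q)\|\le\omega(t)+2t\,\frac{\omega(\|p\|)}{\|p\|}\le5\omega(t).$$

Let $Y:=X\times\ell_\infty(D_1)\times\mathbb R$ carry the sum norm, and define

$$f(v):=\Big(v,\ \big(4M\Phi(v-y)\big)_{y\in D_1},\ \mathbf d(v,C)^2\Big),$$

$$g(u,\xi,\tau):=\max\Big\{-\tau,\ \sup_{y\in D_1}\big(\rho(y,u)-b(y)\xi_y\big)\Big\}.$$

The function $\mathbf d(\cdot,C)^2$ has a Lipschitz gradient, and $t\le2\omega(t)/\omega(2)$ on $[0,2]$. Together with the estimate for $\nabla\Phi$, this shows that $f$ is Fréchet-differentiable and satisfies (2.1) on $B(x,1)$. The function $g$ is convex and lower semicontinuous, and $h=0$ on $C$ by (1.2).

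Let $y\in D_1$ and $l^*\in B_{X^*}\cap N(C,y)$. The affine function $l^*(u-y)-b(y)\xi_y$ is a minorant of $g$ that vanishes at $f(y)$. Its linear part $y^*$ therefore lies in $\partial g(f(y))$. Moreover, $\|y^*\|=b(y)$, and $y^*\circ f'(y)=l^*$ because $\nabla\Phi(0)=0$. By (1.2), this proves (2.2) with $a=1$.

Finally, with $d_n:=\mathbf d(v_n,C)$, (2.11) gives $h(v_n)\le\max\{-d_n^2,-\Omega(d_n)\}<0$. $\square$

**Theorem 2.6.** *Let $X=A$ be a Hilbert space and $C$ convex. The conclusion of Proposition 2.2 holds in each of the following situations.*

*(a) The point $x$ is a nonisolated point of the boundary of $C$, and $b:C\to[1,\infty[$ is any function with $\liminf_{y\to x,\,y\in C\setminus\{x\}}b(y)\,\omega(\psi(\|y-x\|))>0$, where $\psi$ is as in Theorem 2.4.*

*(b) $\omega(t)=t^\alpha$ with $0<\alpha\le1$, the closed set $E$ with $x\in E\subseteq C$ is not transparent at $x$, and $b:C\setminus E\to[1,\infty[$ is a suitably chosen function satisfying (2.6).*

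*(c) $\omega(t)=t$, $C\ne X$ is a closed affine subspace, and $b:C\to[1,\infty[$ is any function violating (2.9).*

*Proof.* In each case we verify (2.11), writing $d_n:=\mathbf d(v_n,C)$.

(a) Since $b\ge1$, there is $\varepsilon>0$ with $b(y)\omega(\psi(\|y-x\|))\ge\varepsilon$ for all $y\in C\setminus\{x\}$. Take boundary points $x_n\ne x$ with $x_n\to x$, and points $w_n\notin C$ with $\|w_n-x_n\|<\frac12\|x_n-x\|$. Let $z_n$ be the projection of $w_n$ onto $C$, and put $\nu_n:=(w_n-z_n)/\|w_n-z_n\|$. The projection is nonexpansive, so $t_n:=\|z_n-x\|$ is positive and tends to zero. We may assume that $t_n\le1$.

If $\gamma(t_n)\le\Omega(t_n)$, put $v_n:=z_n+\Omega(t_n)\nu_n$. Then $d_n=\Omega(t_n)$ and $\|v_n-x\|\ge t_n$. Otherwise, choose $v_n\in x+t_n(T(C,x)\cap B_X)$ with $d_n\ge\gamma(t_n)/2$; then $\rho(x,v_n)=0$. In both cases, $v_n\to x$ and

$$\|v_n-x\|\le t_n+d_n,\qquad\psi(t_n)\le4d_n,\qquad\rho(x,v_n)\le\Omega(\|v_n-x\|).$$

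The last inequality gives (2.11) for $y=x$.

Now let $y\in C\cap B(x,1)$, $y\ne x$, and $\ell:=\|v_n-y\|\ge d_n$. Then $\|y-x\|\le t_n+2\ell$. On $[0,1]$, the function $\psi$ is nondecreasing and Lipschitz with constant $\Lambda:=1+2\omega(1)$. Hence $\psi(\|y-x\|)\le(4+2\Lambda)\ell$, and (1.3) gives $\varepsilon\le(4+2\Lambda)b(y)\omega(\ell)$. Therefore

$$\rho(y,v_n)\le\ell\le\varepsilon^{-1}(4+2\Lambda)\,b(y)\,\Omega(\ell).$$

(b) Since $E$ is not transparent, there are $v_n\to x$, $v_n\notin C$, with the following property. For every $y\in C$, with $\ell:=\|v_n-y\|$, some point $u=y+s(v_n-y)$, $s\in[0,1]$, satisfies $\mathbf d(u,E)<\ell/n$. By (1.2),

$$s\rho(y,v_n)=\rho(y,u)\le\mathbf d(u,C)\le\ell/n.$$

Since $\mathbf d(y,E)\le s\ell+\ell/n$ and $\rho(y,v_n)\le\ell$, we get $\rho(y,v_n)\,\mathbf d(y,E)\le2\ell^2/n$. The functions $b_n(y):=\rho(y,v_n)/\|v_n-y\|^{1+\alpha}$ therefore satisfy

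$$b_n(y)\le d_n^{-\alpha},\qquad b_n(y)\,\mathbf d(y,E)^\alpha\le(2/n)^\alpha.$$

Put $b:=1+\sup_nb_n$. This function is finite on $C\setminus E$ and satisfies (2.11) with $M=1$. It also satisfies (2.6): use the first estimate for finitely many $n$ and the second for the rest.

(c) There are $\varepsilon\in\,]0,\frac12]$ and $y_n\to x$ in $C$ with $b(y_n)\to\infty$ and $\Delta(y_n)\ge\varepsilon$. Let $\nu$ be a unit vector orthogonal to $C-x$, and put $v_n:=y_n+\nu/b(y_n)$, so that $d_n=1/b(y_n)$. Every $y\in C$ satisfies $b(y)>b(y_n)/2$ or $b(y)\|y_n-y\|^2\ge\varepsilon d_n$. In either case,

$$b(y)\|v_n-y\|^2=b(y)d_n^2+b(y)\|y_n-y\|^2\ge\varepsilon d_n=\varepsilon\rho(y,v_n).\qquad\square$$

**Remark 2.4.** In the Hilbert space setting, part (a) shows that the convergence to zero in (2.8) cannot be weakened to boundedness, whatever the gauge and the convex set, at any nonisolated boundary point. By (b), for Hölder gauges the transparent sets are exactly the closed sets for which (H) and (2.6) always imply $\mu>0$. By (c), for $\omega(t)=t$ and affine $C\ne X$, condition (2.9) describes exactly the bounds for which (H) always implies $\mu>0$.

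The integrability exponent $k$ in Theorem 2.5 is optimal as well. Let $C\neq X$ be affine of dimension $k$, with unit normal $\nu$. Choose $y_n\in C$ with $\|y_n-x\|=2^{-n}$, and put

$$v_n:=y_n+4^{-n}\nu,\qquad b(y):=1+\sup_n4^{-n}\|v_n-y\|^{-2}.$$

This function is finite on $C$ and satisfies (2.11) for $\omega(t)=t$. For $k/2<p<k$, the integral over $C$ of the $p$-th power of the $n$-th term is a constant multiple of $4^{-n(k-p)}$. Hence $b^p$ is locally integrable for every $0<p<k$.

## 3. AN APPLICATION IN CONSTRAINED VECTOR OPTIMIZATION

Let $V$ and $W$ be normed spaces, $K\subseteq V$ a convex cone, $Q\subseteq W$ a convex set, $F:X\to V$ and $G:X\to W$. We study the problem

$$\text{Minimize }F(v)\text{ with respect to }K,\quad\text{subject to }v\in A,\ G(v)\in Q.$$

Without the constraint $G(v)\in Q$, Hamann [2, Theorem 3.1] obtained an $\varepsilon$–$\delta$ property of $F(C)$ related to super efficiency [11]. Theorem 2.4 gives a linear estimate of this kind when the constraint is present and its Lagrange multipliers are unbounded.

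**Theorem 3.1.** *Let $X$ be a Banach space, $C$ convex, $G(C)\subseteq Q$, and let $\mathbf d(F(\cdot),-K)$ be constant on $C$. Let $F$ and $G$ be Fréchet-differentiable near $x$, and suppose that, for some $L>0$ and all $p,q$ near $x$,*

$$\|F'(p)-F'(q)\|+\|G'(p)-G'(q)\|\le L\,\omega(\|p-q\|).$$

*Let $a>0$, let $b:C\to[1,\infty[$ satisfy (2.8), and assume that*

$$\sigma_{\partial\mathbf d(\cdot,-K)(F(y))}(F'(y)(w-y))+\sigma_{b(y)B_{W^*}\cap N(Q,G(y))}(G'(y)(w-y))\ge a\rho(y,w)$$

*for all $y\in C$ and $w\in A$ near $x$. Then there is $M>0$ such that every feasible $v$ near $x$ satisfies*

$$\mathbf d(v,C)+\mathbf d(F(v),F(C))\le M\,\mathbf d(F(v),F(C)-K).$$

*Proof.* Give $Y:=V\times W$ the sum norm. Put $f:=(F,G)$, and let $g(p,q):=\mathbf d(p,-K)$ for $q\in Q$ and $g(p,q):=+\infty$ otherwise. For $y\in C$,

$$\partial g(f(y))=\partial\mathbf d(\cdot,-K)(F(y))\times N(Q,G(y)),$$

and the first factor lies in $B_{V^*}$. Thus (2.2) holds, while (2.1) follows from the mean value inequality. By Theorem 2.4(b) and the subadditivity of $\mathbf d(\cdot,-K)$, there is $m>0$ with

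$$\mathbf d(F(v)-F(y),-K)\ge\mathbf d(F(v),-K)-\mathbf d(F(y),-K)\ge m\,\mathbf d(v,C)$$

for all $y\in C$ and all feasible $v$ near $x$. Taking the infimum over $y$ gives $\mathbf d(F(v),F(C)-K)\ge m\,\mathbf d(v,C)$. Since $F$ is Lipschitz near $x$, say with constant $\Lambda$, we also have $\mathbf d(F(v),F(C))\le\Lambda\,\mathbf d(v,C)$ for $v$ near $x$. Take $M:=(1+\Lambda)/m$. $\square$

## 4. CONCLUSIONS

For convex solution sets, the uniform multiplier bound in Hamann's theorem can be replaced by the growth condition (2.8), provided that $X$ is complete or (P) holds on $\operatorname{conv}A$. In Hilbert spaces, this order of growth is optimal at every nonisolated boundary point.

Two questions remain open. When $b$ is unbounded and $\gamma(t)$ is not $o(t)$, we obtain a positive modulus but do not determine the best one. Also, our counterexamples use the smoothness of the Hilbert norm, so larger bounds might be admissible for particular sets in other spaces.

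## REFERENCES

[1] J.V. Burke, M.C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.* 31 (1993), 1340–1359.

[2] S. Hamann, Minimality conditions for convex composite functions and an application in vector optimization, 2021.

[3] J.V. Burke, S. Deng, Weak sharp minima revisited, Part I: basic theory, *Control Cybernet.* 31 (2002), 439–469.

[4] X.Y. Zheng, K.F. Ng, Strong KKT conditions and weak sharp solutions in convex-composite optimization, *Math. Program.* 126 (2011), 259–279.

[5] Z. Wei, M. Théra, J.-C. Yao, Primal characterizations of error bounds for composite-convex inequalities, arXiv:2210.00307.

[6] Z. Wei, M. Théra, J.-C. Yao, On error bounds of inequalities in Asplund spaces, arXiv:2311.09884.

[7] D. Azé, J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, *ESAIM Control Optim. Calc. Var.* 10 (2004), 409–425.

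[8] T.-C. Kuo, Characterizations of $v$-sufficiency of jets, *Topology* 11 (1972), 115–131.

[9] A.F. Izmailov, M.V. Solodov, Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications, *Math. Program.* 89 (2001), 413–435.

[10] J. Luukkainen, Assouad dimension: antifractal metrization, porous sets, and homogeneous measures, *J. Korean Math. Soc.* 35 (1998), 23–76.

[11] J.M. Borwein, D. Zhuang, Super efficiency in vector optimization, *Trans. Amer. Math. Soc.* 338 (1993), 105–122.
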